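# Honest Conformal Scores from Bayesian Models: A Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal scores built from a posterior predictive distribution are meant to protect coverage where data are scarce. We determine when they can. We consider a class of conditional laws that is closed under pointwise limits and has densities in a compact family. The Bayesian model is chosen without seeing the features, and it may reserve probability for a catch-all outcome. The conformal threshold is floored at the nominal level.

We prove that such models can be consistent in log loss over all feature distributions, and give uniform conditional coverage for every fixed base score, if and only if the class is totally bounded in the uniform norm. Equivalently, its eluder dimension must be finite at every scale. In that case a single prior gives coverage at all sample sizes, test points and levels of at least 1/2 simultaneously, with high probability.

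The converse follows from a conservation law for Bayesian predictive risk, and it excludes monotone regression. For a Gaussian change point among $m$ locations, a Bayesian model with these guarantees needs $m$ observations up to logarithmic factors. A non-Bayesian rule needs a number independent of $m$.

## 1 Introduction

Prediction regions matter most at inputs about which the data say little. Conformal prediction controls coverage on average over inputs, so it permits large errors at exactly these points. Without assumptions, useful coverage at every input is impossible (Vovk, 2012; Lei and Wasserman, 2014). The practical question is what can be guaranteed once a class of plausible conditional laws is given.

Cabezas et al. (2025) propose a Bayesian answer. Their method, EPICSCORE, passes a nonconformity score through its posterior predictive distribution function before calibration. The posterior represents *epistemic uncertainty* and should widen the region when the data are uninformative. Their conditional coverage theorem, however, assumes that the predictive distribution converges to the truth at all inputs uniformly. It applies once epistemic uncertainty has disappeared, and leaves open whether any prior protects the inputs where it remains.

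The answer can be negative in simple problems. Let $Y\mid x$ be normal with unit variance and a nondecreasing mean from $[0,1]$ to $[0,3]$, and ask for a 90% upper prediction bound. Take any Bayesian model that learns the zero function in log loss, uniformly over feature distributions. We show that the worst-case conditional coverage of EPICSCORE over this class is eventually below 5%. The model may be built for monotone functions and may change with the sample size.

The obstacle is that a marginal likelihood ignores the order of the observations. If monotone data are read from left to right, each point could be the start of a jump, so a cautious predictor pays log loss at every step. If they are read in random order, an accurate predictor pays little. A Bayesian model must pay the same total in both orders.

### 1.1 Novelty

We turn this observation into a characterization. All results concern the setting of Section 2.1, in which the base score is fixed and the prior does not depend on the features.

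- **A conservation law.** The pointwise log-loss risk of a Bayesian model, when finite, is a gradient with respect to the feature distribution (Theorem 1).
- **A lower bound for every prior.** Along a long eluder sequence, accuracy under one law forces confident errors under another (Theorem 2). Finite ensembles of priors obey the same bound.
- **A prior that is never overconfident, with high probability.** Its sample size is controlled by the eluder dimension times the metric entropy (Theorem 3).
- **An exact boundary.** For pointwise closed classes, consistency and conditional coverage for all scores are compatible precisely when the class is uniformly totally bounded (Theorem 4).

### 1.2 Relation to Other Work

Bayesian predictive distributions have been used to make conformal regions efficient (Fong and Holmes, 2021; Hoff, 2023). Other methods represent epistemic uncertainty by sets of distributions (Caprio et al., 2023), sometimes with an explicit measure of data scarcity (Cabezas et al., 2026). Our results identify classes in which one must go beyond finitely many fixed priors.

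The false confidence theorem of Balch et al. (2019) shows that additive beliefs can give high probability to false statements about a parameter. Our results concern prediction, and the obstruction disappears on some classes. Priors chosen independently of the data are also known to restrict learning itself (Livni and Moran, 2020; Alon et al., 2023). Section 4 separates that restriction from ours: there, Bayesian learning alone is exponentially cheaper than Bayesian learning with coverage.

The eluder dimension is due to Russo and Van Roy (2013), and its centered version to Foster et al. (2021); see also Li et al. (2022). Hanneke (2024) shows that every infinite binary class has an infinite eluder sequence, and Lemma 3 is a metric analogue. Huang et al. (2021) relate the eluder dimension of kernel classes to Gaussian information gain, a quantity that is also independent of order. Abstaining where plausible hypotheses disagree is a standard non-Bayesian device (Li et al., 2008; El-Yaniv and Wiener, 2010).

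Several tools are borrowed. The conservation law starts from the chain rule for predictive log loss (Dawid, 1984; Yang and Barron, 1999). The posterior bounds use the square-root likelihood argument of Barron and Cover (1991). Uncommitted probability goes back at least to Shafer (1976), and Zhang (2022) tilts a prior to obtain frequentist guarantees in bandit problems.

## 2 Methodology

### 2.1 Review of Bayesian Conformal Scores

Features lie in a measurable space $\mathcal X$ with measurable points. Outcomes lie in a nonatomic probability space $(\mathcal Y,\nu)$. We identify a $\nu$-density with its measure. Let $\mathcal F$ be a nonempty class of measurable maps $x\mapsto f_x$, where $f_x$ is a conditional density of $Y$. The following is assumed throughout.

**Assumption 1.** All $f_x$ belong to a set $\mathcal U$ of bounded probability densities that is compact in the supremum norm. We write $B$ for their common bound.

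This covers normal laws with mean and variance in compact subsets of $\mathbb R$ and $(0,\infty)$, taking $\nu$ to be Cauchy. It covers finite label sets after appending an independent uniform variable to the label.

A *design* is a distribution $\mu$ on $\mathcal X$. Under $(f,\mu)$, observations are i.i.d. with $X\sim\mu$ and $Y\mid X\sim f_X$.

**Bayesian models.** A Bayesian model consists of a $\sigma$-finite prior $\Pi$ and jointly measurable likelihoods $\theta_x(y)\ge0$ with $\int\theta_x\,d\nu\le1$. Missing mass belongs to a catch-all outcome whose score is $+\infty$. Ordinary normalized models are included. The model need not be supported on $\mathcal F$. It may depend on $\mathcal F$ and on the sample size, but not on the design or the data.

For a dataset $D$ of size $n$, the marginal likelihood and predictive density are
$$
M(D)=\int\prod_{i=1}^n\theta_{X_i}(Y_i)\,d\Pi(\theta),\qquad
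Q_D(y\mid x)=\frac{M(D,(x,y))}{M(D)}.
$$
We set $Q_D=0$ if $M(D)\notin(0,\infty)$.

**Regions.** For a fixed measurable score $s(x,y)$, define
$$
s'(x,y)=Q_D\big(\{y':s(x,y')<s(x,y)\}\mid x\big),\qquad
R_t(x)=\{y:s'(x,y)\le t\}.
$$
This is the EPICSCORE transformation, with a strict inequality to handle ties. Modeling the base score directly is the case where $Y$ is that score and $s(x,y)=y$. The *oracle region* $O^f_t(x)$ is defined in the same way with $f_x$ in place of $Q_D(\cdot\mid x)$.

Given $n'$ further calibration points, let $\hat t$ be the $\lceil(1-\alpha)(n'+1)\rceil$-th smallest value of $s'$, or 1 if that index exceeds $n'$. EPICSCORE reports $R_{\hat t}$. We use
$$
R^+=R_{\max\{\hat t,\,1-\alpha\}}.
$$
Since $R^+\supseteq R_{\hat t}$, it keeps distribution-free marginal coverage under exchangeability (Lei et al., 2018). For the same reason, our negative results also apply to $R_{\hat t}$. In asymptotic statements, $n'\to\infty$ and $n'\le n$.

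**Accuracy.** Define the log-loss risks
$$
r_n(f,\mu;x)=\mathbb E_{f,\mu}\,\mathrm{KL}\big(f_x\,\|\,Q_D(\cdot\mid x)\big),\qquad
r_n(f,\mu)=\int r_n(f,\mu;x)\,d\mu(x),
$$
and let $\rho_n(f)=\sup_\mu r_n(f,\mu)$. This measures accuracy at test points drawn from the same design as the data. Write $\mathrm{TV}(u,q)=\sup_A|u(A)-q(A)|$. By Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, so a small risk puts $R_t$ between nearby oracle regions at most inputs.

**Honesty.** A predictive rule $D\mapsto Q_D$, Bayesian or not, is *$\delta$-honest* if the following holds for every $f\in\mathcal F$ and every feature sequence $x_1,x_2,\dots$. Draw independent $Y_i\sim f_{x_i}$, and let $D_n$ contain the first $n$ pairs. With probability at least $1-\delta$,
$$
Q_{D_n}(A\mid x)\ge\tfrac12\quad\Longrightarrow\quad f_x(A)\ge Q_{D_n}(A\mid x)
\qquad\text{for all } n,\ x,\ A. \tag{1}
$$
Thus the rule never overstates the probability of an event that it considers likely.

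**Eluder sequences.** Let $H(u,u')=\|\sqrt u-\sqrt{u'}\|_{L^2(\nu)}$ and $H_x(f,g)=H(f_x,g_x)$. Let $\|f-g\|_\infty=\sup_{x,y}|f_x(y)-g_x(y)|$. The *eluder dimension* $d(\varepsilon)$ is the supremum of the lengths of sequences $(x_i,f_i,g_i)\in\mathcal X\times\mathcal F^2$ with
$$
H_{x_i}(f_i,g_i)>\varepsilon,\qquad \sum_{j<i}H^2_{x_j}(f_i,g_i)\le\varepsilon^2 .
$$
A sequence $(x_i,g_i)\in\mathcal X\times\mathcal F$ is *centered at $f$ with gap $\varepsilon$* if
$$
H_{x_i}(f,g_i)>\varepsilon,\qquad \sum_{j<i}H^2_{x_j}(f,g_i)\le1 .
$$
In both cases, observations at the earlier points leave the law at the next point undetermined.

### 2.2 Our Approach: A Prior That Rewards Doubt

We combine a prior on conditional laws with an independent prior on where to use the catch-all outcome. The second prior rewards each new source of doubt, and only observations can remove that reward.

Fix $\varepsilon,\delta\in(0,1/2]$ and $\eta\in(0,\varepsilon/2]$. Suppose that $d=d(\varepsilon)$ is finite and that $G\subseteq\mathcal F$ is an $\eta$-net in $\|\cdot\|_\infty$ of finite size $N$. Set
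$$
L=\log\frac{N}{\varepsilon\delta},\qquad
\kappa=\frac{28\eta}{\varepsilon^2},\qquad
\lambda=\frac{12L}{\varepsilon^2}+\log8 .
$$

**Step I: Smooth the net.** For $g\in G$, let $\tilde g=(g+\eta)/(1+\eta)$.

**Step II: List the sources of doubt.** A *disagreement function* is $h(x)=H_x^2(g,g')/\varepsilon^2$ with $g,g'\in G$. A *chain* is a possibly empty sequence $c=(h_1,\dots,h_k)$ of disagreement functions such that, for each $j$, some point $z_j$ satisfies
$$
h_j(z_j)>1,\qquad \sum_{l<j}h_l(z_j)<\tfrac12 .
$$
Write $|c|=k$ and $V_c=\min\{1,2\sum_l h_l\}$. Lemma 2 shows that $|c|\le2d$.

**Step III: Form the model.** The parameter is a pair $(g,c)$, with
$$
\theta^{g,c}_x(y)=\tilde g_x(y)\exp\{-6\varepsilon-\kappa(2d-|c|)-V_c(x)\},\qquad
\Pi(g,c)\propto e^{\lambda|c|}. \tag{2}
$$

Suppose that two laws fit the data and disagree at $x$. Any chain with $V_c(x)<1$ can be extended by their disagreement function. The extension costs little likelihood and gains more prior weight, so the posterior expresses doubt at $x$. The term involving $\kappa$ makes the reward grow with $n$, which absorbs the approximation error of the net.

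## 3 Theory

We begin with an identity satisfied by every Bayesian model. All proofs are in Appendix A.

**Theorem 1 (Conservation law).** *Let $Z\subseteq\mathcal X$ be finite, and suppose that a Bayesian model has $r_n(f,\mu)<\infty$ for the uniform design on $Z$. There is a polynomial $\Psi$ such that every differentiable path $(\mu_\tau)$ of designs on $Z$ satisfies*
$$
\frac{d}{d\tau}\Psi(\mu_\tau)=\sum_{z\in Z}\dot\mu_\tau(z)\,r_n(f,\mu_\tau;z).
$$

The risk accumulated in moving between two designs therefore does not depend on the route. We compare a route that always extrapolates with one that simply mixes its endpoints.

**Theorem 2 (Accuracy forces overconfidence).** *Let $n\ge1$, $\beta\in(0,1]$ and $J=\lceil6n/\beta^2\rceil$. Suppose that $(x_i,g_i)_{i\le m}$ is centered at $f$ and that*
$$
m\ge J\,(4+\log(n+1)).
$$
*For every Bayesian model there are an index $i$ and a design $\mu$ with an atom at $x_i$ such that*

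1. *$r_n(f,\mu;x_i)\le2\rho_n(f)$;*
2. *the laws of $2n$ observations under $(f,\mu)$ and $(g_i,\mu)$ are within total variation $\beta$.*

*In particular,*
$$
\mathbb E_{g_i,\mu}\,\mathrm{TV}\big(f_{x_i},Q_D(\cdot\mid x_i)\big)\le\sqrt{\rho_n(f)}+\beta. \tag{3}
$$
*For finitely many Bayesian models, one pair $(i,\mu)$ satisfies item 2 and satisfies item 1 with both sides summed over the models.*

The data come from $g_i$, yet the model predicts $f$ at a point where the two differ. Accuracy is required only under the single law $f$. Calibration does not repair the error.

**Corollary 1.** *Suppose that $f_n\in\mathcal F$ has a centered sequence of length $m_n$, where $m_n/(n\log n)\to\infty$. Suppose that a sequence of Bayesian models has $\rho_n(f_n)\to0$. Then, for large $n$, there are terms $(x_{i_n},g_{i_n})$ of these sequences and designs $\mu_n$ with an atom at $x_{i_n}$ such that, for every score, $\alpha\in(0,1)$ and $\gamma>0$,*
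$$
\mathbb P_{g_{i_n},\mu_n}\Big(R^+(x_{i_n})\subseteq O^{f_n}_{1-\alpha+\gamma}(x_{i_n})\Big)\to1 .
$$
*The same holds for the union of the regions from any fixed number of such models.*

Theorem 2 also bounds the sample size of any honest model.

**Corollary 2.** *Suppose that $f$ has a centered sequence of length $m\ge2$ and gap $\varepsilon\le1$. If a $\tfrac12$-honest Bayesian model has $\rho_n(f)\le\varepsilon^4/1600$ for some $n\ge1$, then $n\ge c_0\,\varepsilon^4m/\log m$, where $c_0>0$ is universal.*

We next turn to the construction of Section 2.2.

**Theorem 3 (An honest model).** *The model (2) is $\delta$-honest. For all $n\ge1$,*
$$
\sup_{f\in\mathcal F}\rho_n(f)\le
6\varepsilon+\Big(\frac{168\,d}{\varepsilon^2}+4\log\frac{2B}{\eta}\Big)\Big(\eta+\frac Ln\Big). \tag{4}
$$
*Moreover, on the event (1), every rule satisfies $f_x(R_t(x))\ge t$ for all sample sizes, all $x\in\mathcal X$, all scores and all $t\in[1/2,1]$.*

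For $\alpha\le1/2$, this gives $R^+$ conditional coverage $1-\alpha$ even outside the support of the design. For fixed $\varepsilon,\delta,B$, take $\eta$ of order $1/(d+1)$. Then $O((d+1)\log(2N))$ observations bring the risk below $8\varepsilon$.

The two directions meet in our main result.

**Theorem 4 (Characterization).** *Suppose that $\mathcal F$ is closed in the product topology of $\mathcal U^{\mathcal X}$, and fix $\alpha\in(0,1/2]$. The following are equivalent.*

*(i) There is a sequence of Bayesian models, one for each $n$, such that $\rho_n(f)\to0$ for each $f\in\mathcal F$ and, for every score,*
$$
\liminf_{n\to\infty}\ \inf_{f\in\mathcal F,\ \mu,\ x:\,\mu\{x\}>0}\ \mathbb P_{f,\mu}\big(Y\in R^+(x)\mid X=x\big)\ge1-\alpha .
$$

*(ii) For every $\delta\in(0,1)$, there is a single Bayesian model with a proper prior that is $\delta$-honest and has $\sup_f\rho_n(f)\to0$.*

*(iii) $d(\varepsilon)<\infty$ for every $\varepsilon>0$.*

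*(iv) $\mathcal F$ is totally bounded in $\|\cdot\|_\infty$.*

*Without closedness, the equivalence holds if (i) requires $\sup_f\rho_n(f)\to0$.*

Condition (i) is asymptotic, concerns one level, averages over the data and allows the prior to change with $n$. Condition (ii) uses one prior and covers all inputs, scores and sample sizes at once. The theorem shows that no class lies between them.

## 4 Examples

In this section $Y\mid x$ is normal with unit variance, and $\Phi$ is the standard normal distribution function.

**Smooth and convex classes.** A Hölder ball of mean functions on a compact cube satisfies (iv) by the Arzelà–Ascoli theorem. So does a bounded linear model on bounded finite-dimensional features. Each admits a single honest and consistent model.

For any uniformly bounded, convex and symmetric class of means, our two sample size bounds involve the same dimension, at polynomially related scales. To see this, replace each pair in an eluder sequence by half its difference. Since $H$ is an increasing, subadditive function of the distance between means, this gives a sequence centered at zero with gap $\varepsilon/2$, for $\varepsilon\le1$.

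**Monotone regression.** Let the mean be any nondecreasing function from $[0,1]$ to $[0,\Delta]$, and let $f$ have mean zero. The points $x_i=i/m$, with means $\Delta\mathbf 1\{x\ge x_i\}$, form a centered sequence of any length $m$.

Apply Corollary 1 with $m=n^2$ and $s(x,y)=y$, and let $\gamma\downarrow0$. Whenever $\rho_n(f)\to0$, the worst-case conditional coverage has upper limit at most
$$
\Phi\big(\Phi^{-1}(1-\alpha)-\Delta\big).
$$
For $\alpha=0.1$ and $\Delta=3$, this is about $0.043$.

**Change points.** Let $\mathcal X=\{1,\dots,m\}$ with $m\ge2$, or $\mathcal X=\mathbb N$ for $m=\infty$. Let the mean be $\Delta\mathbf 1\{x\ge j\}$, where $j\in\mathcal X\cup\{\infty\}$ is unknown. Constants below may depend on $\Delta>0$.

**Proposition 1.**

*(a) For finite $m$, a Bayesian model has $\sup_f\rho_n(f)=O(\log m/n)$. For $m=\infty$, one has $\rho_n(f)\to0$ for each $f$.*

*(b) For every $m\le\infty$, a non-Bayesian $\delta$-honest rule has $\sup_f\rho_n(f)=O(\log((n+1)/\delta)/n)$, uniformly in $m$.*

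*(c) Fix a sufficiently small target for $\sup_f\rho_n(f)$. The least sample size at which a $\tfrac12$-honest Bayesian model attains it is $\Omega(m/\log m)$ and $O(m\log m)$. For $m=\infty$, no sample size suffices.*

Accurate prediction is thus cheap for Bayesian models and cheap for honest rules. The cost arises from requiring both.

## 5 Final Remarks

Whether a posterior predictive score can protect data-sparse inputs is decided by the uniform geometry of the class. When the class is totally bounded, a suitable prior gives finite-sample conditional coverage. When a pointwise closed class is not, every consistent model fails for some score, and a fixed finite ensemble fails with it.

The results have three limits. First, the lower bound concerns exact Bayesian updating, fixed scores, and priors that do not depend on the design. It does not cover variational approximations or priors built from the observed features.

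Second, accuracy is measured in log loss. For likelihoods bounded below by a fixed positive constant, inequality (5) makes this equivalent to accuracy in total variation. We claim no lower bound under weaker notions in general.

Third, the characterization is exact, but the general sample size bounds do not match. They use two versions of the eluder dimension and differ by an entropy factor. The prior (2) is also expensive to compute. Closing that gap and finding tractable honest priors remain open.

## References

- Alon, N., Moran, S., Schefler, H., and Yehudayoff, A. (2023). A unified characterization of private learnability via graph theory. arXiv:2304.03996.
- Balch, M., Martin, R., and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. *Proc. R. Soc. A*, 475.
- Barron, A., and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 37.
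- Cabezas, L., Santos, V., Ramos, T., and Izbicki, R. (2025). Epistemic uncertainty in conformal scores: a unified approach. *UAI*.
- Cabezas, L., Sloman, S., Resende, B., Wu, F., Caprio, M., and Izbicki, R. (2026). CREDO: epistemic-aware conformalized credal envelopes for regression. arXiv:2603.06826.
- Caprio, M., et al. (2023). Credal Bayesian deep learning. arXiv:2302.09656.
- Dawid, A. P. (1984). Statistical theory: the prequential approach. *JRSS A*, 147.
- El-Yaniv, R., and Wiener, Y. (2010). On the foundations of noise-free selective classification. *JMLR*, 11.
- Fong, E., and Holmes, C. (2021). Conformal Bayesian computation. *NeurIPS*.
- Foster, D., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. *COLT*.
- Hanneke, S. (2024). The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*.
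- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29.
- Huang, K., Kakade, S., Lee, J., and Lei, Q. (2021). A short note on the relationship of information gain and eluder dimension. arXiv preprint.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA*, 113.
- Lei, J., and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*, 76.
- Li, G., Kamath, P., Foster, D., and Srebro, N. (2022). Understanding the eluder dimension. *NeurIPS*.
- Li, L., Littman, M., and Walsh, T. (2008). Knows what it knows: a framework for self-aware learning. *ICML*.
- Livni, R., and Moran, S. (2020). A limitation of the PAC-Bayes framework. *NeurIPS*.
- Russo, D., and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
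- Shafer, G. (1976). *A Mathematical Theory of Evidence*. Princeton University Press.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Yang, Y., and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27.
- Zhang, T. (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 4.

## A Proofs

### A.1 Preliminaries

We use the following standard facts.

- For probability densities, $H^2\le\|u-u'\|_1=2\,\mathrm{TV}\le2H$ and $\int\sqrt{uu'}\,d\nu=1-H^2/2$. Also, $H^2$ is subadditive over products.
- *Ville's inequality:* a nonnegative supermartingale starting at 1 ever reaches $a$ with probability at most $1/a$.
- *Lyapunov's theorem:* for nonatomic finite measures $u,u'$, the set of pairs $(u(A),u'(A))$ is convex.

We also use the known comparison
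$$
\mathrm{KL}(u\|q)\le(2+\log C)\,H^2(u,q)\qquad\text{if }u\le Cq. \tag{5}
$$
It follows by integrating $r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2$ against $q$, with $r=u/q$. To check this inequality, put $z=\sqrt r$. For $z\le1$, it says that $3-4/z+1/z^2-2\log z\ge0$. That function vanishes at 1 and has derivative $-2(z-1)^2/z^3$. For $z>1$, it says that $2(2z-1)\log z\le(3z-1)(z-1)$, which follows from $\log z\le(z^2-1)/(2z)$.

**Lemma 1.** *Let $q$ be a sub-probability measure and $s$ a real measurable function. Then $R=\{y:q(s<s(y))\le t\}$ either equals $\mathcal Y$ or has $q(R)\ge t$.*

*Proof.* If $y\notin R$ and $s(y')\ge s(y)$, then $y'\notin R$. Hence, if $R\ne\mathcal Y$, we have $R=\bigcap_{y\notin R}\{s<s(y)\}$. This equals the intersection of a decreasing sequence of these sets, each of which has mass greater than $t$. ∎

**Lemma 2.** *Every chain has length at most $2d$.*

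*Proof.* For a chain of length $k\ge1$, we have $\sum_j\sum_{l<j}h_l(z_j)<k/2$. So more than $k/2$ indices $l$ satisfy $\sum_{j>l}h_l(z_j)\le1$. Listed in decreasing order, their points and pairs form an eluder sequence at scale $\varepsilon$. ∎

**Lemma 3.** *(a) If $\mathcal F$ is totally bounded, then $d(\varepsilon)<\infty$ for all $\varepsilon>0$.*

*(b) Otherwise, there are a map $f^*$ in the pointwise closure of $\mathcal F$, pairs $(x_i,g_i)\in\mathcal X\times\mathcal F$, and densities $u,u'\in\mathcal U$ with $H(u,u')>0$, such that*
$$
f^*_{x_i}\to u,\qquad (g_i)_{x_i}\to u',\qquad \sum_{j<i}H^2_{x_j}(f^*,g_i)\le4^{-i}.
$$

Here $\mathcal U$ contains one version of each density, so distinct elements have positive Hellinger distance.

*Proof.* (a) Since $H_x^2(f,g)\le\|f-g\|_\infty$, we can split $\mathcal F^2$ into finitely many cells within which the functions $x\mapsto H_x(f,g)$ differ uniformly by at most $\varepsilon/2$. Suppose that five pairs of an eluder sequence share a cell. The last has $H>\varepsilon/2$ at four earlier points, so its sum exceeds $\varepsilon^2$, a contradiction.

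(b) The closure is compact by Tychonoff's theorem. Suppose that, for every $\varepsilon$, each of its points $f^*$ had a neighborhood whose members of $\mathcal F$ were uniformly within $\varepsilon$ of $f^*$. A finite subcover would then make $\mathcal F$ totally bounded.

So, for some $f^*$ and $\varepsilon$, every neighborhood of $f^*$ contains some $g\in\mathcal F$ with $\|g-f^*\|_\infty>\varepsilon$. Inductively choose such a $g_i$ with $\sum_{j<i}H^2_{x_j}(f^*,g_i)<4^{-i}$. Choose $x_i$ where the two densities differ by more than $\varepsilon$ in supremum norm. Compactness of $\mathcal U$ gives the required subsequence. ∎

### A.2 Proof of Theorem 1

Take independent $Y_{z,j}\sim f_z$ for $z\in Z$ and $j\ge1$. For a vector of counts $\mathbf k$, let $D_{\mathbf k}$ consist of the pairs $(z,Y_{z,j})$ with $j\le k_z$. For $|\mathbf k|=n$, put
$$
r(\mathbf k;z)=\mathbb E\,\mathrm{KL}\big(f_z\,\|\,Q_{D_{\mathbf k}}(\cdot\mid z)\big).
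$$
Each such term has positive weight in the risk under the uniform design, so it is finite. Consequently $0<M(D_{\mathbf k})<\infty$ almost surely for $|\mathbf k|\in\{n,n+1\}$. For these vectors define
$$
\ell(\mathbf k)=\log\frac{\prod_{(z,y)\in D_{\mathbf k}}f_z(y)}{M(D_{\mathbf k})}.
$$
This is well defined because $M$ does not depend on the order of the data.

For $|\mathbf k|=n$ and $Y=Y_{z,k_z+1}$,
$$
\ell(\mathbf k+e_z)-\ell(\mathbf k)=\log\frac{f_z(Y)}{Q_{D_{\mathbf k}}(Y\mid z)}.
$$
The negative part has mean at most $\mathbb E[Q_{D_{\mathbf k}}(Y\mid z)/f_z(Y)]\le1$. So the increment is integrable, with mean $r(\mathbf k;z)$.

Any two count vectors of size $n$ or $n+1$ are joined by finitely many such steps. Fix one vector $\mathbf k_0$ and let $\Gamma(\mathbf k)=\mathbb E[\ell(\mathbf k)-\ell(\mathbf k_0)]$. This is finite, and
$$
r(\mathbf k;z)=\Gamma(\mathbf k+e_z)-\Gamma(\mathbf k).
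$$
Now define
$$
\Psi(\mu)=\frac1{n+1}\sum_{z_1,\dots,z_{n+1}}\Gamma(e_{z_1}+\dots+e_{z_{n+1}})\prod_{i=1}^{n+1}\mu(z_i).
$$
If $\mathbf K$ is multinomial with parameters $(n,\mu)$, then
$$
\frac{\partial\Psi}{\partial\mu(z)}=\mathbb E\,\Gamma(\mathbf K+e_z)=r_n(f,\mu;z)+\mathbb E\,\Gamma(\mathbf K).
$$
The last term does not depend on $z$. It cancels because $\sum_z\dot\mu_\tau(z)=0$. ∎

### A.3 Proof of Theorem 2

**The extrapolating route.** Let $\mu_J=J^{-1}\sum_{j\le J}\delta_{x_j}$. For $i=J+1,\dots,m$ and $\tau\in[i-1,i]$, set
$$
\mu_\tau=e^{-(\tau-i+1)/J}\mu_{i-1}+\big(1-e^{-(\tau-i+1)/J}\big)\delta_{x_i}.
$$
This design gives weight at most $1/J$ to each index $j\le i$ and none to later indices. Since $H^2\le2$,
$$
\int H_x^2(f,g_i)\,d\mu_\tau(x)\le3/J.
$$
The laws of $2n$ observations therefore have squared Hellinger distance at most $6n/J\le\beta^2$. So item 2 holds along the whole route.

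Write $\rho=\rho_n(f)$, which we may assume is finite. Since $\dot\mu_\tau=(\delta_{x_i}-\mu_\tau)/J$, Theorem 1 gives
$$
\Psi(\mu_m)-\Psi(\mu_J)\ge\frac1J\int_J^m\big[r_n(f,\mu_\tau;x_{\lceil\tau\rceil})-\rho\big]\,d\tau. \tag{6}
$$

**The direct route.** For $\sigma\in[0,1]$, let
$$
\mu^\sigma=(1-\sigma)\mu_J+\sigma\mu_m,\qquad
\varphi(\sigma)=\int r_n(f,\mu^\sigma;x)\,d\mu_m(x).
$$
Risks are nonnegative, so Theorem 1 gives $\Psi(\mu_m)-\Psi(\mu_J)\le\int_0^1\varphi$. Since $\mu^\sigma\ge\sigma\mu_m$, we have $\varphi(\sigma)\le\rho/\sigma$.

To handle small $\sigma$, condition on the number of observations drawn from $\mu_m$. This gives
$$
\varphi(\sigma)=\sum_{j=0}^n\binom nj\sigma^j(1-\sigma)^{n-j}\varphi_j,\qquad\varphi_j\ge0.
$$
For $\sigma\le\sigma_0=1/(n+1)$, it follows that $\varphi(\sigma)\le(1-\sigma_0)^{-n}\varphi(\sigma_0)\le e\rho/\sigma_0$. Hence
$$
\Psi(\mu_m)-\Psi(\mu_J)\le\rho\,(e+\log(n+1)). \tag{7}
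$$

**Comparison.** By (6) and (7), the average of $r_n(f,\mu_\tau;x_{\lceil\tau\rceil})$ over $[J,m]$ is at most
$$
\rho\Big(1+\frac{J(e+\log(n+1))}{m-J}\Big)\le2\rho.
$$
Some noninteger $\tau$ satisfies this bound. Take $\mu=\mu_\tau$ and $i=\lceil\tau\rceil$.

Under $f$, the inequalities of Pinsker and Jensen bound the expectation in (3) by $\sqrt\rho$. Changing the law to $g_i$ adds at most $\beta$. For several models, sum (6) and (7) over the models before choosing $\tau$. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Apply Theorem 2 with $\beta_n\to0$ slowly enough that its length condition holds. We may assume $\gamma<\alpha$. Work first under $(f_n,\mu_n)$.

Let $T(x)=\mathrm{TV}((f_n)_x,Q_D(\cdot\mid x))$, and let $p(x,y)$ be the oracle version of $s'$. Then $|s'-p|\le T$. By Lemma 1, $\mathbb P(p(X,Y)\le t)\ge t$ for $t\in[0,1]$. A calibration point therefore satisfies
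$$
\mathbb P\big(s'(X,Y)\le1-\alpha+\gamma/2\mid D\big)\ge1-\alpha+\gamma/4-\mu_n\{T>\gamma/4\}.
$$
The last term has mean at most $8\rho_n(f_n)/\gamma^2\to0$. Since $n'\to\infty$, Chebyshev's inequality gives $\hat t\le1-\alpha+\gamma/2$ with probability tending to one.

By item 1 of Theorem 2, also $T(x_{i_n})\le\gamma/2$ with probability tending to one. These two events imply the inclusion. They depend on at most $2n$ observations, so changing the law to $g_{i_n}$ costs at most $\beta_n$. For several models, use the summed form of Theorem 2 and a union bound. ∎

*Corollary 2.* Suppose that Theorem 2 applies with $\beta=\varepsilon^2/40$. Write $u=f_{x_i}$ and $u'=(g_i)_{x_i}$, so that $\mathrm{TV}(u,u')>\varepsilon^2/2$.

By Lyapunov's theorem, some subset of $\{u\le u'\}$ carries three quarters of its mass under both laws. Let $A$ be its union with $\{u>u'\}$. Then
$$
u(A)\ge3/4,\qquad u(A)-u'(A)=\mathrm{TV}(u,u')/4>\varepsilon^2/8.
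$$
By (3) and Markov's inequality, $\mathrm{TV}(u,Q_D(\cdot\mid x_i))\le\varepsilon^2/8$ with probability at least $3/5$ under $g_i$. On this event $Q_D(A\mid x_i)$ exceeds both $1/2$ and $u'(A)$, contradicting honesty.

Therefore $m<\lceil9600n/\varepsilon^4\rceil(4+\log(n+1))$. The claim is immediate if $n\ge m$. Otherwise it follows from $4+\log(n+1)\le7\log m$. ∎

### A.5 Proof of Theorem 3

The posterior is a product $\pi_n(g)w_n(c)$, where
$$
\pi_n(g)\propto\prod_{i\le n}\tilde g_{x_i}(Y_i),\qquad
w_n(c)\propto\exp\Big\{(\lambda+\kappa n)|c|-\sum_{i\le n}V_c(x_i)\Big\}.
$$
Thus $Q_{D_n}(\cdot\mid x)=a_n(x)\,\bar g_x$, with
$$
\bar g_x=\sum_g\pi_n(g)\tilde g_x,\qquad
a_n(x)=\sum_cw_n(c)\,e^{-6\varepsilon-\kappa(2d-|c|)-V_c(x)}.
$$
Fix $f\in\mathcal F$ and choose $f^\circ\in G$ with $\|f-f^\circ\|_\infty\le\eta$. Then $\tilde f^\circ\ge e^{-\eta}f$, so
$$
\pi_n(g)\le e^{n\eta}\prod_{i\le n}\frac{\tilde g_{x_i}(Y_i)}{f_{x_i}(Y_i)}. \tag{8}
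$$

**Honesty.** For each $g\in G$, the process
$$
\prod_{i\le n}\sqrt{\frac{\tilde g_{x_i}(Y_i)}{f_{x_i}(Y_i)}}\;e^{H^2_{x_i}(\tilde g,f)/2}
$$
is a nonnegative supermartingale. With probability at least $1-\delta$, all $N$ processes stay below $N/\delta$ forever. Work on this event.

We have $H_x^2(g,\tilde g)\le2\eta$ and $H_x^2(f,f^\circ)\le\eta$. The triangle inequality gives $H_x^2(g,f^\circ)\le2H_x^2(\tilde g,f)+12\eta$. With (8), this yields
$$
\pi_n(g)\le(N/\delta)^2\exp\Big\{7n\eta-\tfrac12\sum_{i\le n}H^2_{x_i}(g,f^\circ)\Big\}.
$$
Let
$$
G_n=\Big\{g\in G:\sum_{i\le n}H^2_{x_i}(g,f^\circ)\le14n\eta+6L\Big\}.
$$
Then $\pi_n(G\setminus G_n)\le N^3\delta^{-2}e^{-3L}\le\varepsilon$. Fix $n$ and $x$.

*Case 1: some $g\in G_n$ has $H_x(g,f^\circ)>\varepsilon$.* The disagreement function $h$ of this pair satisfies
$$
h(x)>1,\qquad 2\sum_{i\le n}h(x_i)\le\kappa n+\lambda-\log8.
$$
If $V_c(x)<1$, then appending $h$ to $c$ gives a chain $(c,h)$, with witness $x$. Since $V_{(c,h)}\le V_c+2h$, we get $w_n(c,h)\ge8w_n(c)$.

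The map $c\mapsto(c,h)$ is injective, so the chains with $V_c(x)<1$ have total weight at most $1/8$. Hence $a_n(x)\le1/8+e^{-1}<1/2$. No event has predictive probability $1/2$ or more, and (1) holds.

*Case 2: every $g\in G_n$ has $H_x(g,f^\circ)\le\varepsilon$.* For such $g$ and any $A$,
$$
\tilde g_x(A)\le f_x(A)+\varepsilon+2\eta\le f_x(A)+2\varepsilon.
$$
Hence $\bar g_x(A)\le f_x(A)+3\varepsilon$. If $q=Q_{D_n}(A\mid x)\ge1/2$, then
$$
f_x(A)\ge e^{6\varepsilon}q-3\varepsilon\ge q.
$$
This proves (1).

**Risk.** Let the features be i.i.d. from $\mu$. By Jensen's inequality and convexity of KL,
$$
\mathrm{KL}\big(f_x\|Q_D(\cdot\mid x)\big)\le
6\varepsilon+2d\kappa+\sum_cw_n(c)V_c(x)+\sum_g\pi_n(g)\,\mathrm{KL}(f_x\|\tilde g_x). \tag{9}
$$

Write $\bar V_c=\int V_c\,d\mu$. Comparison with the empty chain gives
$$
w_n(c)\le\exp\Big\{2d(\lambda+\kappa n)-\sum_iV_c(X_i)\Big\}.
$$
Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\mathbb E\,e^{-\sum_iV_c(X_i)}\le e^{-n\bar V_c/2}$. There are at most $(N^2+1)^{2d}\le e^{4dL}$ chains. Thus
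$$
\mathbb E\sum_cw_n(c)e^{n\bar V_c/2}\le e^{4dL+2d(\lambda+\kappa n)},
$$
and Jensen's inequality gives
$$
\mathbb E\sum_cw_n(c)\bar V_c\le4d\kappa+\frac{8dL+4d\lambda}{n}\le4d\kappa+\frac{52\,dL}{\varepsilon^2n}. \tag{10}
$$

Next write $\bar H_g^2=\int H_x^2(\tilde g,f)\,d\mu$. From $\pi_n(g)\le\sqrt{\pi_n(g)}$ and (8),
$$
\mathbb E\,\pi_n(g)\le e^{n\eta/2-n\bar H_g^2/2}.
$$
Multiply by $e^{n\bar H_g^2/2}$, sum over $g$ and apply Jensen's inequality to obtain
$$
\mathbb E\sum_g\pi_n(g)\bar H_g^2\le\eta+\frac{2\log N}{n}. \tag{11}
$$
Finally, $f\le(2B/\eta)\tilde g$ and $2B/\eta\ge8$. So (5) gives $\mathrm{KL}(f_x\|\tilde g_x)\le2\log(2B/\eta)\,H_x^2(f,\tilde g)$. Substituting (10) and (11) into (9), with $6d\kappa=168d\eta/\varepsilon^2$, proves (4).

**Coverage.** By Lemma 1, either $R_t(x)=\mathcal Y$ or $Q_D(R_t(x)\mid x)\ge t\ge1/2$. In the second case apply (1). ∎

### A.6 Proof of Theorem 4

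**(iv) implies (iii).** This is Lemma 3(a).

**Each of (i) and (iii) implies (iv).** Suppose that (iv) fails, and take the objects in Lemma 3(b). Put $m=n+n^2$ and choose $f_n\in\mathcal F$ with
$$
\sum_{j\le m}H^2_{x_j}(f_n,f^*)\le4^{-m}.
$$
If $\mathcal F$ is closed, take $f_n=f^*$. For $n<i\le m$,
$$
\sum_{j<i}H^2_{x_j}(f_n,g_i)\le(2^{-m}+2^{-i})^2\le4^{-n}.
$$
Let $\varepsilon=H(u,u')/2$. For large $n$, these $n^2$ terms form a sequence centered at $f_n$ with gap $\varepsilon$, and also an eluder sequence at scale $\varepsilon$. So (iii) fails.

Now suppose that (i) holds. In either version of the theorem, $\rho_n(f_n)\to0$. The convex set of pairs $(u(A),u'(A))$ contains the diagonal of the unit square and a point whose first coordinate is larger. Hence some $A$ satisfies
$$
u(A)>1-\alpha>u'(A).
$$
Take $s(x,y)=\mathbf 1\{y\notin A\}$ and $0<\gamma<u(A)-(1-\alpha)$, and apply Corollary 1.

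The selected indices exceed $n$, so the two laws at $x_{i_n}$ converge to $u$ and $u'$. For large $n$, the oracle region $O^{f_n}_{1-\alpha+\gamma}(x_{i_n})$ equals $A$. The conditional coverage under $g_{i_n}$ therefore has upper limit at most $u'(A)<1-\alpha$, a contradiction.

**(iv) implies (ii).** For $j\ge1$, build model (2) with $\varepsilon_j=2^{-j}$ and $\delta_j=\delta2^{-j}$. Choose $\eta_j\le\varepsilon_j/2$ so small that
$$
\eta_j\big(168\,d_j/\varepsilon_j^2+4\log(2B/\eta_j)\big)\le\varepsilon_j.
$$
Then $\eta_j+2d_j\kappa_j\le\varepsilon_j$. By (4), model $j$ has risk at most $8\varepsilon_j$ for all $n\ge T_j$, for some finite $T_j$. Its pointwise KL loss never exceeds
$$
b_j=\log(2B/\eta_j)+7\varepsilon_j+1.
$$

Mix these models with prior weights $\omega_j\propto2^{-j}e^{-4T_j}/b_j$. The resulting predictive density is $\sum_jW_jQ_j$, where $W_j$ is the posterior weight of model $j$.

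With probability at least $1-\delta$, all the models satisfy (1). Condition (1) says that $Q_j(A\mid x)$ lies in the interval $[0,1/2)\cup[0,f_x(A)]$. Their average lies in the same interval, so the mixture is $\delta$-honest.

For the risk, let $\Lambda_j=M_j(D)/\prod_if_{X_i}(Y_i)$. Every likelihood in model $j$ has mass at most $e^{-6\varepsilon_j}$, so $\mathbb E\Lambda_j\le e^{-6\varepsilon_jn}$. The parameter $(f^\circ,\varnothing)$ gives $\Lambda_j\ge p_je^{-7\varepsilon_jn}$, where its prior mass $p_j>0$ does not depend on $f$. Thus, for every $l$,
$$
\mathbb EW_j\le\frac{\omega_j}{\omega_lp_l}\,e^{(7\varepsilon_l-6\varepsilon_j)n}. \tag{12}
$$
By convexity, $\sup_f\rho_n(f)\le\sum_jE_{j,n}$, where
$$
E_{j,n}=\sup_{f,\mu}\ \mathbb E\Big[W_j\int\mathrm{KL}\big(f_x\|Q_j(\cdot\mid x)\big)\,d\mu(x)\Big].
$$

Taking $l=j+1$ in (12) shows that $E_{j,n}\to0$ for each $j$. If $n\ge T_j$, then $E_{j,n}\le8\cdot2^{-j}$. If $n<T_j$, taking $l=1$ gives
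$$
E_{j,n}\le\frac{b_j\omega_je^{4T_j}}{\omega_1p_1}=C\,2^{-j},
$$
with $C$ independent of $j$ and $n$. Dominated convergence gives $\sum_jE_{j,n}\to0$.

**(ii) implies (i).** At sample size $n$, use the model with $\delta=1/k_n$, where $k_n\to\infty$ slowly enough that the worst-case risk still tends to zero. By the last assertion of Theorem 3, conditional coverage is at least $(1-1/k_n)(1-\alpha)$. ∎

### A.7 Proof of Proposition 1

Let $h$ be the Hellinger distance between $N(0,1)$ and $N(\Delta,1)$.

**(a)** Give each $g\in\mathcal F$ prior mass $p_g>0$. Its posterior mass is at most
$$
\sqrt{p_g/p_f}\,\prod_i\sqrt{g_{X_i}(Y_i)/f_{X_i}(Y_i)}.
$$
Where $g_x\ne f_x$, the KL divergence is $\Delta^2/2$ and the squared Hellinger distance is $h^2$. The argument for (11) therefore gives
$$
\rho_n(f)\le\frac{\Delta^2}{h^2n}\log\sum_g\sqrt{p_g/p_f}.
$$
Use uniform weights for finite $m$ and geometric weights for $m=\infty$.

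**(b)** Let $\zeta_n=\delta/((n+1)^2(n+2))$. Let $S_n$ contain the laws whose likelihood is at least $\zeta_n$ times the maximum. Where all members of $S_n$ agree, predict their common density. Elsewhere, predict one fifth of the sum of the two normal densities.

The class has at most $n+1$ patterns on the sample. By Markov's inequality, $\mathbb P(f\notin S_n)\le(n+1)\zeta_n$, and these bounds sum to $\delta$ over $n\ge0$. When $f\in S_n$, each prediction equals $f_x$ or has mass $2/5$. So the rule is $\delta$-honest.

Given the features, a pattern that differs from $f$ at $k$ sample points belongs to $S_n$ with probability at most $\zeta_n^{-1/2}e^{-h^2k/2}$. Put
$$
K=\Big\lceil\frac2{h^2}\log\big((n+1)^2\zeta_n^{-1/2}\big)\Big\rceil.
$$
Except with probability $1/(n+1)$, every member of $S_n$ differs from $f$ at no more than $K$ sample points.

Let $j$ be the true change point. On that event, a test point $X$ has nonzero loss only in one of two cases:

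- $X<j$, and at most $K$ sample features lie in $[X,j)$;
- $X\ge j$, and at most $K$ sample features lie in $[j,X]$.

Among $n+1$ points, at most $K+1$ can have each property relative to the others. By exchangeability, the two cases have total probability at most $2(K+1)/(n+1)$. The loss is always at most $\max\{\Delta^2/2,\log5\}$, which proves the bound.

**(c)** The points $x_i=i$, paired with the laws that change at $i$, form a sequence of length $m$ centered at the zero mean. Corollary 2 gives the lower bound and the claim for $m=\infty$. An eluder sequence cannot repeat a point, so $d(\varepsilon)\le m$. Theorem 3 with $G=\mathcal F$, $N=m+1$ and $\eta$ of order $1/m$ gives the upper bound. ∎
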